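# Limits of Schema Independent Relational Learning under Bijective Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

A relational learning algorithm is schema independent if it learns equivalent definitions over schemas that hold the same information. Picado, Termehchy, Fern, and Ataei introduced this property and designed an algorithm to achieve it for projections that a join can undo. We show that some restriction on how a projection is undone is necessary.

For every language in UP ∩ coUP, we construct two schemas such that dropping columns is a bijection between their finite instances, while restoring the columns decides the language. Each schema has one relation, two keys, and inclusion dependencies of width at most two. This is tight: the inverse of every bijective Horn transformation between schemas with functional and inclusion dependencies is in UP ∩ coUP.

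Unconditionally, we obtain a bijective projection under which a one-literal clause has no equivalent Horn or first-order definition. It is also undecidable whether a bijective projection preserves Horn definability. If UP ∩ coUP ⊄ P/poly, there is a bijective projection under which every schema independent algorithm that learns and tests coverage in polynomial time is, on some databases, essentially no better than a coin toss on a one-literal target.

## 1 Introduction

Relational learning algorithms take a database and labeled examples and return a Horn definition of a target relation. Their users rarely choose the schema of the database, and its designers may change it for reasons unrelated to learning. Picado et al. [20] therefore ask for algorithms that are *schema independent*. They regard two schemas as information equivalent if there is a computable bijection between their instances, and they want equivalent definitions to be learned over both.

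Their positive results assume more than a bijection. Their Proposition 3.7, which translates definitions between schemas, requires that the transformation and its inverse both be given by Horn definitions. Their algorithm Castor is designed for projections whose inverse is an acyclic natural join. The assumption on the inverse may look dispensable, because in familiar cases the constraints that make a projection lossless also tell us how to undo it.

| | Original schema | Projected schema |
|---|---|---|
| Relation | emp(id, boss, boss2) | staff(id, boss) |
| Key | id | id |
| Inclusion dependency | emp[boss, boss2] ⊆ emp[id, boss] | staff[boss] ⊆ staff[id] |

*Table 1: Two schemas related by a bijective projection.*

**Example 1.1.** In Table 1, the constraints force *boss2* to be the boss of one's boss. Dropping this column is a bijection between the instances of the two schemas. Its inverse is the clause
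$$\mathit{emp}(x,y,z)\leftarrow \mathit{staff}(x,y),\ \mathit{staff}(y,z).$$
An algorithm that receives the projected schema can restore the column and proceed as before.

In this paper, we show that with the same kinds of constraints, restoring dropped columns can be as hard as any problem in UP ∩ coUP. This class contains the decision version of integer factoring [10]. Our contributions are:

- We observe that the inverse of a bijective Horn transformation between schemas with functional and inclusion dependencies is always in UP ∩ coUP (Section 3).
- We prove a matching lower bound. Every language in UP ∩ coUP reduces to inverting some bijective projection between single-relation schemas with two keys and inclusion dependencies of width at most two (Sections 4 and 5).
- We show, without complexity assumptions, that Proposition 3.7 of [20] fails without its hypothesis on the inverse. Under a bijective projection, a one-literal clause may have no Horn or first-order equivalent, and no useful approximation by short constant-free clauses. Whether a bijective projection preserves Horn definability is undecidable (Section 6).
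- We show that, if UP ∩ coUP ⊄ P/poly, no algorithm can combine polynomial-time learning and coverage testing, schema independence under all bijective projections, and nontrivial accuracy on one-literal targets. For nonuniform algorithms, efficient prediction transfers across all bijective Horn transformations exactly when this assumption fails (Section 7).

## 2 Background

### 2.1 Related Work

Hull [15] compared several notions of schema equivalence. Albert et al. [2] proved that schemas with only primary keys are equivalent under conjunctive mappings only if they agree up to renaming and reordering. Groz et al. [13] recently classified the schemas over one binary relation with keys and inclusion dependencies, and found first-order mappings sufficient in every case. We consider relations of large fixed arity and ask how complex the inverse of a given mapping can be.

There is a classical literature on undoing projections. When infinite instances are admitted, Vardi [23] derives from Beth's theorem that the inverse is first-order. Beeri and Vardi [4] prove that, under full implicational dependencies, an injective acyclic decomposition is undone by the natural join. We show that both conclusions fail for keys and inclusion dependencies over finite instances, even for bijective acyclic decompositions.

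The closest complexity result is due to Kolaitis [17], who showed that first-order implicit definability captures UP ∩ coUP on ordered finite structures. That result relies on arbitrary first-order constraints. Keys and inclusion dependencies offer no disjunction or order, and they are preserved under direct products. Work on view determinacy also finds queries with no first-order rewriting [12, 19], but there the view need not map onto the instances of a schema. Surjectivity is our main difficulty: *every* instance of the projected schema must extend in exactly one way, including those that encode no computation.

The closest algebraic result is due to Bridson and Grunewald [6]. They construct proper inclusions of finitely presented residually finite groups that induce isomorphisms of profinite completions. Every action of the smaller group on a finite set then extends uniquely to the larger group. We construct an analogue for unary algebras in which the extension has prescribed computational complexity.

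Our proofs use several known ideas. Encoding equations by dependencies is due to Mitchell [18] and Chandra and Vardi [9]. Forcing a grid in periodic tilings with an aperiodic background follows Jeandel and Vanier [16]. Using commutators as conjunctions is familiar from Barrington [3]. Our Lemma 5.3 is close to Bridson's short presentations of direct powers of groups with vanishing first and second homology [5].

Finally, conjunctive queries are known to be hard to learn when the target grows [8]. Our target is a fixed clause with one literal, and the hardness comes entirely from the change of schema.

### 2.2 Basic Definitions

We follow [1, 20]. A *schema* $\mathcal R$ consists of finitely many relation symbols, functional dependencies (FDs), and inclusion dependencies (INDs). An IND $R[X]\subseteq S[Y]$ has lists $X,Y$ of distinct attributes, and their common length is its *width*. Instances are finite and satisfy all constraints. We write $|I|$ for the number of tuples in $I$. A schema is *basic* if it has one relation and its constraints are two nonempty keys and INDs of width at most two.

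A *Horn definition* is a finite union of conjunctive queries, each written as a clause. The result of definition $h$ on $I$ is $h(I)$, and $h$ *covers* the members of $h(I)$. A *one-literal clause* has a unary head, one body literal, and no constants.

A language is in UP if a nondeterministic polynomial-time machine accepts it with at most one accepting computation per input. It is in coUP if its complement is in UP, and in P/poly if it has circuits of polynomial size. We write $[k]=\{1,\dots,k\}$ and compose maps from right to left.

## 3 Framework

### 3.1 Schema Independence

A *Horn transformation* $\tau:\mathcal R\to\mathcal S$ maps instances of $\mathcal R$ to instances of $\mathcal S$ and gives each relation of $\mathcal S$ by a Horn definition. A *projection* is the special case that only drops attributes.

A bijective $\tau$ is *definition bijective* if every Horn definition $h$ over $\mathcal R$ has an equivalent Horn definition $h'$ over $\mathcal S$, and conversely. Here equivalence means that $h(I)=h'(\tau(I))$ for all $I$. Proposition 3.7 of [20] states that $\tau$ is definition bijective whenever $\tau$ and $\tau^{-1}$ are both Horn.

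An algorithm is *schema independent* under $\tau$ if its hypothesis spaces over the two schemas agree up to equivalence and, for all training data, its outputs on $I$ and $\tau(I)$ are equivalent [20, Definitions 3.9 and 3.10].

### 3.2 Prediction

Our lower bound for learning does not depend on the form of the hypothesis. A *predictor* receives an instance, labeled examples, and a test example, and returns a label for the test example. It is *efficient* if it runs in polynomial time, where we allow randomness and polynomial advice. A learning algorithm yields an efficient predictor if it takes polynomial time both to learn a definition and to test whether that definition covers an example.

**Definition 3.1.** For a predictor $\mathcal A$, an instance $I$, and a set $E$ of labeled examples, the *leave-one-out error* $\mathrm{loo}(\mathcal A,I,E)$ is the expected number of $e\in E$ that $\mathcal A$ mislabels when given $I$ and the labels of $E\setminus\{e\}$.

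A coin toss has leave-one-out error $|E|/2$.

### 3.3 Complexity of Inverses

**Proposition 3.2.** *Let $\tau:\mathcal R\to\mathcal S$ be a bijective Horn transformation. The problem of deciding, given an instance $J$ of $\mathcal S$ and a fact, whether the fact is in $\tau^{-1}(J)$ belongs to UP ∩ coUP.*

*Proof.* Every value of $I=\tau^{-1}(J)$ occurs in $J$ or in the clauses of $\tau$. Otherwise, renaming it to a fresh value would give a second preimage of $J$. Thus there are polynomially many candidate facts. Guess a subset of them, and check in polynomial time that it is an instance with image $J$. Exactly one guess passes, and it determines the answer. ∎

## 4 Tiling Systems

We first build hard bijections between sets of tilings. Section 5 turns them into projections.

Fix $k=9$ and let $\omega=(\omega_1,\dots,\omega_k)$ list $\{-1,0,1\}^2$. A *tiling system* $\mathcal T=(\Sigma,P)$ has a finite nonempty alphabet $\Sigma$ and a set $P\subseteq\Sigma^k$ of allowed patterns. Let $\mathrm{Til}_n(\mathcal T)$ be the set of maps $c:\mathbb Z_n^2\to\Sigma$ such that
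$$(c(y+\omega_1),\dots,c(y+\omega_k))\in P\qquad\text{for all } y.$$
We also view such a map as a periodic tiling of the plane.

**Definition 4.1.** A system $\mathcal T'=(\Sigma\times\Delta,P')$ is a *rigid extension* of $\mathcal T$ if deleting the $\Delta$-components maps $P'$ into $P$ and induces a bijection $\mathrm{Til}_n(\mathcal T')\to\mathrm{Til}_n(\mathcal T)$ for every $n\ge1$.

We use Robinson's set of Wang tiles [21]. It has no periodic tiling, and its recursive construction gives a correctly tiled $n\times n$ square in time polynomial in $n$.

**Lemma 4.2.** *For every language $\Lambda\subseteq\{0,1\}^*$ in UP ∩ coUP, there are a tiling system $\mathcal T$, a rigid extension $\mathcal T'$, a set $Y\subseteq\Sigma\times\Delta$, and a polynomial $p$ with the following property. For all $x$ and $n\ge p(|x|)$, one can compute in time polynomial in $n$ a tiling $c_{x,n}\in\mathrm{Til}_n(\mathcal T)$ such that:*

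1. *its extension $c'$ satisfies $c'(0)\in Y$ if and only if $x\in\Lambda$;*
2. *for fixed $n$ and $|x|$, each letter of $c_{x,n}$ depends on at most one bit of $x$.*

*Proof.* We use Turing machines with one tape that is infinite to the right. Once they accept, they idle deterministically.

Let $M$ first choose between an unambiguous machine for $\Lambda$ and one for its complement, and then run the chosen machine. On each input $x$, it has exactly one accepting computation. This computation takes at most $p_0(|x|)$ steps for some polynomial $p_0$, and its first transition tells whether $x\in\Lambda$. Let $M_0$ be a deterministic polynomial-time machine that, on input $1^\ell$, visits at least $p_0(\ell)+1$ cells and accepts.

The letters of $\mathcal T$ have four layers.

- *Grid.* A bit $\mathrm{wall}(y)$ is constant along columns, and a bit $\mathrm{floor}(y)$ is constant along rows. A third bit $\kappa$ satisfies, over the integers,
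$$\kappa(y)-\kappa(y-(1,1))=\mathrm{wall}(y)-\mathrm{floor}(y).$$
- *Background.* Each cell holds a Robinson tile. Horizontal neighbors must match unless the right one is on a wall. Vertical neighbors must match unless the upper one is on a floor.
- *Input.* Each cell holds $0$, $1$, or a blank. Cells off the floors are blank. The right neighbor of a blank is blank unless it is on a wall.
- *Clock.* This is a run layer for $M_0$, as defined below, in which both input bits are read as $1$.

By the background layer, a periodic tiling has a wall or a floor. Summing the equation for $\kappa$ along the diagonal of $\mathbb Z_n^2$ shows that it has equally many of each. Hence the walls and floors cut the plane into finite *boxes*, each containing its left wall and its bottom floor. The bottom row of each box spells a word $x$, followed by blanks.

A *run layer* for a machine stores in each cell a tape symbol and at most one transition applicable to that symbol. A cell with a transition holds the head. The rules are:

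- On a floor, the tape symbols are the input. The heads are exactly on the walls and are in the initial state.
- No transition moves left from a wall or right into a wall.
- Off the floors, a cell has the tape symbol, and the head and state if any, that result from the three cells below it.
- A head directly below a floor is in the accepting state.

All rules fit in a $3\times3$ window, and different boxes are filled independently. The fillings of a box correspond one-to-one to the accepting computations on its input that fit in its width and height.

Let $\mathcal T'$ add a run layer for $M$. In a periodic tiling of $\mathcal T$, the clock forces a box with input $x$ to have width and height at least $p_0(|x|)+1$. So the box has exactly one filling for $M$. The resulting extension is unique and therefore has the same period. Thus $\mathcal T'$ is rigid. Let $Y$ consist of the letters that carry an initial transition of $M$ choosing the machine for $\Lambda$.

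Finally, let $p(\ell)$ exceed both $\ell$ and the running time of $M_0$ on $1^\ell$. The tiling $c_{x,n}$ has a single box $\{0,\dots,n-1\}^2$. It carries a Robinson square, the input $x$, and the run of $M_0$, and it has $\kappa(i,j)=1$ exactly when $j\ge i$. These choices obey the rules. For fixed $|x|$, only the input layer depends on $x$. ∎

## 5 Bijective Projections

Keys and INDs cannot say that a cell holds one of finitely many letters. We instead represent letters by the way a group acts on tuples. We then show that every instance, however irregular, amounts to an action of a group determined by the set of periodic tilings. A rigid extension does not change that group.

### 5.1 Equations as Dependencies

Let $\Omega$ be a finite set of symbols that includes $\iota$, $\mathsf{pos}$, and $\mathsf{val}$. Let $\mathcal E$ be a finite set of equations between nonempty words over $\Omega$. A *model* is a finite set $Q$ of values with a map $Q\to Q$ for each symbol, such that the equations hold, $\iota$ is the identity, and $q\mapsto(\mathsf{pos}\,q,\mathsf{val}\,q)$ is injective.

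Let $U$ be the set of nonempty suffixes of the words in $\mathcal E$, together with $\Omega$ and $\iota\iota$. The *schema of $\mathcal E$* has one relation $R$ with attributes $\{\mathsf{Id}\}\cup U$. Its keys are $\{\mathsf{Id}\}$ and $\{\mathsf{pos},\mathsf{val}\}$, and its INDs are:

1. $R[o]\subseteq R[\mathsf{Id}]$ for $o\in\Omega$;
2. $R[w,ow]\subseteq R[\mathsf{Id},o]$ for $o\in\Omega$ and $w,ow\in U$;
3. $R[\mathsf{Id},w]\subseteq R[\mathsf{Id},w']$ for each equation $w=w'$ in $\mathcal E\cup\{\iota\iota=\iota\}$;
4. $R[\iota,\mathsf{Id}]\subseteq R[\mathsf{Id},\iota]$.

This schema is basic.

**Lemma 5.1.** *Sending a model to the set of tuples $(q,(w(q))_{w\in U})$, $q\in Q$, is a bijection between models and instances.*

*Proof.* The tuples of a model satisfy the constraints. Conversely, let $Q$ be the $\mathsf{Id}$ column of an instance. By the first key and (1), each column $o\in\Omega$ defines a map $Q\to Q$. By (2) and induction, column $w$ holds the composite map $w$. By (3), the equations hold. By (4), $\iota\iota$ is the identity, and hence so is $\iota$. The second key gives the injectivity condition. ∎

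From now on we identify instances with models.

### 5.2 Gluing Group Actions

Let $G=\mathrm{SL}_2(\mathbb F_5)$. This group of order 120 is perfect and has $H_2(G;\mathbb Z)=0$. By the Künneth formula, the same holds for its finite direct powers. We use the following standard consequence of the classification of central extensions [7].

**Fact 5.2.** *Let $H$ be a finite direct power of $G$, and let $\mu:\tilde K\to K$ be a surjective homomorphism with central kernel. Every homomorphism $H\to K$ has exactly one lift to $\tilde K$.*

For a finite set $X$, let $G^X$ be the group of functions $X\to G$ under pointwise multiplication. For $B\subseteq X$ and $b\in G$, let $b_B$ equal $b$ on $B$ and $1$ elsewhere, and put $G_B=\{b_B: b\in G\}$. Since $G$ is perfect,
$$[G_B,G_{B'}]=G_{B\cap B'}.\tag{1}$$

Now let $X\subseteq\Sigma^Z$, where $Z$ is finite and nonempty. For $a\in G^\Sigma$ and $z\in Z$, the *coordinate function* $a^z\in G^X$ is $c\mapsto a(c(z))$. Each singleton in $X$ is an intersection of sets of the form $\{c: c(z)=s\}$. Hence, by (1), **the coordinate functions generate $G^X$**.

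A family $(\beta_z)_{z\in Z}$ of homomorphisms from $G^\Sigma$ to a group $K$ is *compatible* if some homomorphism $\alpha:G^{\Sigma^Z}\to K$ satisfies $\alpha(a^z)=\beta_z(a)$ for all $a$ and $z$. Such an $\alpha$ is unique. Nonempty subfamilies of compatible families are compatible.

**Lemma 5.3.** *If the triple $(\beta_{z_1},\beta_{z_2},\beta_{z_3})$ is compatible for all $z_1,z_2,z_3\in Z$, not necessarily distinct, then $(\beta_z)_{z\in Z}$ is compatible.*

*Proof.* We use induction on $|Z|$. The case $|Z|=1$ is immediate. Otherwise, pick $z_0\in Z$ and put $Z'=Z\setminus\{z_0\}$.

For $z\in Z'$, the pair $(\beta_{z_0},\beta_z)$ determines a homomorphism on $G^{\Sigma^2}$. For $s\in\Sigma$, let $\beta_z^s(a)$ be the image of the function that sends $(s_1,s_2)$ to $a(s_2)$ if $s_1=s$, and to $1$ otherwise. Writing $\bar b$ for the constant function with value $b$, we have
$$\prod_{s}\beta_z^s(a)=\beta_z(a),\qquad \beta_z^s(\bar b)=\beta_{z_0}(b_{\{s\}}).\tag{2}$$

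By uniqueness, the homomorphism for the triple $(\beta_{z_0},\beta_z,\beta_{z'})$ restricts to those for its pairs. For $s\ne s'$, the elements $\beta_z^s(a)$ and $\beta_{z'}^{s'}(a')$ are therefore images, under one homomorphism, of functions with disjoint supports. So they commute.

Let $K_s$ be generated by all $\beta_z^s(a)$. These subgroups commute with one another, so multiplication is a homomorphism $\mu:\prod_sK_s\to K$ from their direct product. Its kernel is central. Indeed, if $\prod_s\xi_s=1$, then each $\xi_s$ is a product of elements of the other subgroups and so commutes with $K_s$.

By induction, $(\beta_z)_{z\in Z'}$ is compatible through some $\alpha'$. By (2), the image of $\alpha'$ lies in the image of $\mu$. Fact 5.2 gives homomorphisms $\alpha'_s:G^{\Sigma^{Z'}}\to K_s$ whose product is $\alpha'$. Identify $\Sigma^Z$ with $\Sigma\times\Sigma^{Z'}$ and define the homomorphism
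$$\alpha(\gamma)=\prod_s\alpha'_s\big(\gamma(s,\cdot)\big).$$
For $z\in Z'$, we get $\alpha(a^z)=\alpha'(a^z)=\beta_z(a)$.

For $z_0$, consider the homomorphisms $b\mapsto(\alpha'_s(\bar b))_s$ and $b\mapsto(\beta_{z_0}(b_{\{s\}}))_s$ from $G$ to $\prod_sK_s$. By (2), both are lifts of $b\mapsto\beta_z(\bar b)$, for any $z\in Z'$. They are equal by Fact 5.2. Hence
$$\alpha(a^{z_0})=\prod_s\beta_{z_0}\big(a(s)_{\{s\}}\big)=\beta_{z_0}(a).\qquad∎$$

### 5.3 The Schema of a Tiling System

Let $\mathcal T=(\Sigma,P)$. Besides $\iota,\mathsf{pos},\mathsf{val}$, we use three kinds of symbols:

- *moves* $m_{i,d}$, for $i\in[k]$ and $d\in\{\pm(1,0),\pm(0,1)\}$;
- *copies* $r_f$, for all maps $f:[k]\to[k]$;
- *labels* $\langle g\rangle$, for $g\in G^{\Sigma^k}$.

For any $k$-tuple $s$, put $f^*s=(s_{f(1)},\dots,s_{f(k)})$.

**Example 5.4.** The *standard model* of a tiling $c\in\mathrm{Til}_n(\mathcal T)$ has $Q=(\mathbb Z_n^2)^k\times G$. An element $(u,b)$ consists of $k$ pointers into the torus and a register. The move $m_{i,d}$ adds $d$ to $u_i$, and
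$$r_f(u,b)=(f^*u,b),\qquad \mathsf{pos}(u,b)=(u,1),\qquad \mathsf{val}(u,b)=(0,b),$$
$$\langle g\rangle(u,b)=\big(u,\ g(c(u_1),\dots,c(u_k))\,b\big).$$

For $u\in(\mathbb Z^2)^k$, let $m^u$ be a fixed product of moves with total displacement $u$. Write $r_i$ for $r_f$ when $f$ is constant with value $i$. The schema $\mathcal S(\mathcal T)$ is the schema of the following equations. Direct substitution shows that they hold in every standard model.

- **(E1)** The moves commute, and $m_{i,d}\,m_{i,-d}=\iota$.
- **(E2)** $r_f\,m_{i,d}=\big(\prod_{j:f(j)=i}m_{j,d}\big)\,r_f$.
- **(E3)** $\mathsf{pos}\,m_{i,d}=m_{i,d}\,\mathsf{pos}$ and $\mathsf{val}\,r_f=\mathsf{val}$.
- **(E4)** $\langle g\rangle\langle g'\rangle=\langle gg'\rangle$, $\langle1\rangle=\iota$, and $\mathsf{pos}\,\langle g\rangle=\mathsf{pos}$.
- **(E5)** $\langle g\rangle\,r_f=r_f\,\langle g\circ f^*\rangle$.
- **(E6)** $\langle a^i\rangle\,m_{j,d}=m_{j,d}\,\langle a^i\rangle$ for coordinate functions $a^i$ and $j\neq i$.
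- **(E7)** $\langle g\rangle\,m^\omega r_i=m^\omega r_i$ whenever $g$ equals $1$ on all of $P$.

A *frame* is a model of (E1)–(E3) over the symbols other than labels. Frames do not depend on $\mathcal T$. An instance of $\mathcal S(\mathcal T)$ is a frame together with a *labeling*, that is, an interpretation of the labels that satisfies (E4)–(E7).

Fix a frame on $Q$. Its moves are permutations of a finite set, so we may fix $n\ge1$ such that the $n$-th power of each move is the identity. Then $m^u$ depends only on $u$ modulo $n$, and (E2) gives $r_fm^u=m^{f^*u}r_f$. Put
$$Z=[k]\times\mathbb Z_n^2,\qquad X=\mathrm{Til}_n(\mathcal T)^k\subseteq\Sigma^Z.$$
For $c=(c_1,\dots,c_k)\in X$, define $(\mathrm{sh}_uc)_i(y)=c_i(y+u_i)$ and $\mathrm{ev}(c)=(c_1(0),\dots,c_k(0))$.

Let $K$ be the group of permutations $\xi$ of $Q$ with $\mathsf{pos}\,\xi=\mathsf{pos}$. A *global action* is a homomorphism $\alpha:G^X\to K$ such that, for all $\gamma$, $u$, and $f$,
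$$\alpha(\gamma)\,m^u=m^u\,\alpha(\gamma\circ\mathrm{sh}_u),\qquad \alpha(\gamma)\,r_f=r_f\,\alpha(\gamma\circ f^*).\tag{3}$$
If $X$ is empty, then $G^X$ is the trivial group.

**Lemma 5.5.** *Setting $\langle g\rangle=\alpha(g\circ\mathrm{ev})$ gives a bijection from the global actions to the labelings of the frame.*

*Proof.* **A global action gives a labeling.** Equation (E4) is immediate. Equation (E5) follows from (3) and $\mathrm{ev}\circ f^*=f^*\circ\mathrm{ev}$. Equation (E6) holds because $a^i\circ\mathrm{ev}$ does not depend on $c_j$. For (E7), equation (3) gives $\langle g\rangle m^\omega r_i=m^\omega r_i\,\alpha(\gamma)$, where $\gamma(c)=g(c_i(\omega_1),\dots,c_i(\omega_k))$. This equals $1$ because $c_i$ is a tiling.

**The labeling determines the global action.** By (3), we have $\alpha(a^{(i,y)})=m^{-u}\langle a^i\rangle m^u$ whenever $u_i=y$. The functions $a^{(i,y)}$ generate $G^X$.

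**Every labeling arises in this way.** Given a labeling, define
$$\beta_{(i,y)}(a)=m^{-u}\langle a^i\rangle m^u\qquad\text{for any }u\text{ with }u_i=y.$$
By (E6), the choice of $u$ does not matter. By (E3) and (E4), $\beta_{(i,y)}$ is a homomorphism $G^\Sigma\to K$. Moreover,
$$\beta_{(i,y)}(a)\,m^u=m^u\,\beta_{(i,y+u_i)}(a),\qquad \beta_{(i,y)}(a)\,r_f=r_f\,\beta_{(f(i),y)}(a).\tag{4}$$
The first identity follows from the definition. The second follows from (E5), because $m^{(y,\dots,y)}$ commutes with $r_f$.

Take any tuple $\mathbf z=(z_1,\dots,z_k)\in Z^k$. Write $z_j=(f(j),u_j)$ and put $\theta=m^ur_f$. By (4),
$$\langle a^j\rangle\,\theta=\theta\,\beta_{z_j}(a).$$
The map $\theta$ can be cancelled on $K$. Indeed, suppose $\theta\xi=\theta\xi'$ with $\xi,\xi'\in K$. Then $r_f\xi=r_f\xi'$, so $\mathsf{val}\,\xi=\mathsf{val}\,\xi'$ by (E3). Since also $\mathsf{pos}\,\xi=\mathsf{pos}\,\xi'$, the second key gives $\xi=\xi'$.

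Write $g\in G^{\Sigma^k}$ as a product of coordinate functions $a^j$, and let $\alpha_{\mathbf z}(g)$ be the corresponding product of the permutations $\beta_{z_j}(a)$. Then
$$\langle g\rangle\,\theta=\theta\,\alpha_{\mathbf z}(g).\tag{5}$$
By cancellation, $\alpha_{\mathbf z}(g)$ does not depend on the chosen product. So $\alpha_{\mathbf z}$ is a homomorphism, and $(\beta_{z_1},\dots,\beta_{z_k})$ is compatible. As $k\ge3$, Lemma 5.3 gives a homomorphism $\tilde\alpha:G^{\Sigma^Z}\to K$ with $\tilde\alpha(a^z)=\beta_z(a)$. Comparing on generators, $\tilde\alpha$ sends the function $c\mapsto g(c(z_1),\dots,c(z_k))$ to $\alpha_{\mathbf z}(g)$.

We next show that $\tilde\alpha$ ignores the points outside $X$. Fix $(i,y)$ and take $z_j=(i,y+\omega_j)$, so that $\theta=m^\omega r_i\,m^{(y,\dots,y)}$. If $g$ equals $1$ on $P$, then $\langle g\rangle\theta=\theta$ by (E7). By (5) and cancellation, $\alpha_{\mathbf z}(g)$ is the identity.

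Thus $\ker\tilde\alpha$ contains $G_B$, where $B$ is the set of $c\in\Sigma^Z$ such that $c_i$ has a forbidden pattern at $y$. The kernel is normal, so by (1) it contains $G_{\{c\}}$ for every $c\in B$. These sets $B$ cover $\Sigma^Z\setminus X$. Hence $\tilde\alpha$ factors through restriction to $X$ and yields $\alpha:G^X\to K$.

By (4), the identities (3) hold for coordinate functions, and they are preserved under products. So $\alpha$ is a global action. Finally, $\alpha(g\circ\mathrm{ev})=\langle g\rangle$ holds for $g=a^i$, and therefore for all $g$. ∎

Now let $\mathcal T'$ be a rigid extension of $\mathcal T$, and let $\pi$ delete $\Delta$-components. Identify each label $\langle g\rangle$ of $\mathcal T$ with the label $\langle g\circ\pi\rangle$ of $\mathcal T'$. Every equation for $\mathcal T$ is then an equation for $\mathcal T'$. So every attribute of $\mathcal S(\mathcal T)$ is an attribute of $\mathcal S(\mathcal T')$, and projecting onto these attributes forgets the additional labels.

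**Theorem 5.6.** *If $\mathcal T'$ is a rigid extension of $\mathcal T$, then the projection $\mathcal S(\mathcal T')\to\mathcal S(\mathcal T)$ is bijective.*

*Proof.* The projection keeps the frame, so fix a frame and its $n$. By rigidity, $\pi$ is a bijection from $X'=\mathrm{Til}_n(\mathcal T')^k$ to $X$. It commutes with $\mathrm{sh}_u$, $f^*$, and $\mathrm{ev}$. Hence $\alpha(\gamma)=\alpha'(\gamma\circ\pi)$ defines a bijection between the global actions $\alpha'$ for $\mathcal T'$ and the global actions $\alpha$ for $\mathcal T$. We have $\alpha(g\circ\mathrm{ev})=\alpha'(g\circ\pi\circ\mathrm{ev})$. So, under Lemma 5.5, this bijection is exactly the restriction of labelings. ∎

### 5.4 Hardness of Inversion

**Theorem 5.7.** *For every language $\Lambda$ in UP ∩ coUP, there are basic schemas $\mathcal R$ and $\mathcal S$, a bijective projection $\tau:\mathcal R\to\mathcal S$, a one-literal clause $h$ over $\mathcal R$, and a constant $C$ with the following property. From a string $x$ one can compute in polynomial time an instance $J_x$ of $\mathcal S$ and a value $e_x$ of $J_x$ such that:*

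1. *$e_x\in h(\tau^{-1}(J_x))$ if and only if $x\in\Lambda$;*
2. *for strings of a fixed length, $e_x$ and the set of values of $J_x$ are fixed, and the tuple with any given $\mathsf{Id}$ depends only on a fixed set of at most $C$ bits of $x$.*

*Proof.* Take $\mathcal T,\mathcal T',Y,p$ from Lemma 4.2, and put $\mathcal R=\mathcal S(\mathcal T')$ and $\mathcal S=\mathcal S(\mathcal T)$. The projection $\tau$ is bijective by Theorem 5.6.

Fix $b_0\in G\setminus\{1\}$. Let $g_0(s)=1$ if $s_1\in Y$, and $g_0(s)=b_0$ otherwise. In the body of $h$, the head variable occurs at the attributes $\mathsf{Id}$ and $\langle g_0\rangle$, and all other attributes have distinct fresh variables. Thus $h$ returns the fixed points of $\langle g_0\rangle$.

Let $n=p(|x|)$. Let $J_x$ be the standard model of $c_{x,n}$, which has $120\,n^{2k}$ tuples, and let $e_x=(0,1)$. The standard model of the extension $c'$ projects to $J_x$, so it is $\tau^{-1}(J_x)$. In it, $\langle g_0\rangle$ fixes $e_x$ exactly when $c'(0)\in Y$. This proves (1).

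When a word is applied to $(u,b)$, the pointers evolve independently of the tiling, and each label reads $k$ letters. So a tuple depends on a bounded number of letters at fixed cells. Now (2) follows from Lemma 4.2(2). ∎

Together with Proposition 3.2, this determines when inverses are efficiently computable.

**Corollary 5.8.** *All bijective Horn transformations have polynomial-time inverses if and only if P = UP ∩ coUP. The same holds for bijective projections between basic schemas.*

Both keys and INDs of width two are needed for a single relation. Consider a projection that keeps one attribute and drops another. With INDs alone, the relation of all 0/1 tuples has the same projection after we delete the all-zero tuple, and both relations are instances. With unary INDs and FDs whose left sides are nonempty, we may take the tuples $0\cdots0$ and $1\cdots1$ and swap their values in a dropped column. In neither case is the projection injective.

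### 5.5 Acyclic Decompositions

The decompositions in [20] keep every attribute in some relation. Our projection can be put in that form.

**Corollary 5.9.** *The projection of Theorem 5.7 extends to a bijective decomposition whose components cover all attributes, have an acyclic join, and satisfy INDs with equality on their shared attributes. The language $\Lambda$ reduces to inverting this decomposition.*

*Proof.* For a dropped attribute $w$, let $w^\circ$ be obtained by replacing each label in $w$ with $\langle1\rangle$. Then $w^\circ$ is an attribute of the relation $S$ of $\mathcal S$. In every attribute $w$, the labels are at the right end, or (E5) or (E6) moves them there, or (E7) removes them. So, in each model, $w=w^\circ\xi$ for some $\xi\in K$. The projections onto $(\mathsf{pos},w)$ and $(\mathsf{pos},w^\circ)$ are therefore equal.

For each dropped $w$, add the component $S_w(\mathsf{pos},w)$ with the constraint $S_w[\mathsf{pos},w]=S[\mathsf{pos},w^\circ]$. The new components are forced to be copies of projections of $S$, so bijectivity and the reduction are preserved. Any two components share exactly the attribute $\mathsf{pos}$ and have the same values in it. ∎

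These decompositions do not have the lossless join property of [20, Definition 4.1], so they lie outside the class for which Castor was designed.

## 6 Horn Definitions

The results of this section need no complexity assumptions. Instances of basic schemas are closed under unions over disjoint sets of values. Projections commute with such unions, and hence so do the inverses of bijective projections.

**Theorem 6.1.** *There are basic schemas $\mathcal R,\mathcal S$, a bijective projection $\tau:\mathcal R\to\mathcal S$, a one-literal clause $h$ over $\mathcal R$, and a constant $C$ such that:*

1. *For every $\ell\ge1$, there are an instance $I$ of size polynomial in $\ell$ and $2\ell$ examples labeled by $h$ with the following property. On $\tau(I)$, every constant-free Horn definition whose clauses each have at most $t$ body literals, or at most $t$ variables, mislabels at least $\ell-Ct$ examples.*
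2. *No Horn definition or first-order query over $\mathcal S$ is equivalent to $h$.*

*In particular, $\tau$ is not definition bijective, and no algorithm whose hypothesis space contains $h$ is schema independent under $\tau$.*

*Proof.* Apply Theorem 5.7 to the language of strings with an odd number of ones.

(1) Fix such a string $x$ of length $\ell$, and let $x^{(i)}$ be $x$ with bit $i$ flipped. Let $J$ be the disjoint union of $\ell$ copies of $J_x$ and one copy of each $J_{x^{(i)}}$, and put $I=\tau^{-1}(J)$. The examples are the distinguished values of these copies. The first $\ell$ are positive and the others are negative.

A definition that covers no positive example makes $\ell$ mistakes. Otherwise, some substitution maps the body of one of its clauses into $J$ and maps the head variable to the distinguished value of a copy $J^*$ of $J_x$. The image of the body has at most $t$ tuples. For the bound on variables, this holds because $\mathsf{Id}$ is a key. The image tuples in $J^*$ depend on at most $Ct$ bits of $x$.

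Let $i$ be any other bit. Modify the substitution by replacing each value of $J^*$ with the corresponding value in the copy of $J_{x^{(i)}}$. Each tuple lies within a single copy, so the modified substitution still maps the body into $J$. The clause therefore covers the $i$-th negative example. There are at least $\ell-Ct$ such $i$.

(2) For a fixed Horn definition, apply (1) with $\ell$ large and with values that avoid its constants. Its clauses with constants then cover no example, and the remaining clauses make a mistake.

Now suppose that a first-order query were equivalent to $h$. For strings of length $\ell$, the instances $J_x$ have a fixed domain of polynomial size, and each atomic fact depends on at most $C$ bits of $x$. Evaluating the query at $e_x$ would give circuits of constant depth and polynomial size for parity. No such circuits exist [11]. ∎

Part (1) allows any number of clauses. Thus the usual bounds on clause length or on the number of variables must grow as a fixed power of the database size before constant-free definitions can gain a constant advantage over a coin toss.

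One may hope to recognize the harmless projections in advance. We rule this out using the theorem of Gurevich and Koryakov [14]: it is undecidable whether a finite set of Wang tiles tiles some torus.

**Theorem 6.2.** *No algorithm decides whether a projection between two basic schemas is definition bijective, even under the promise that the projection is bijective.*

*Proof.* Given a nonempty set $W$ of Wang tiles, take the systems $\mathcal T,\mathcal T'$ for parity. Add to both a layer of $W$-tiles that must match everywhere. The extension remains rigid, so Theorem 5.6 gives a bijective projection $\tau_W$, which is computable from $W$.

Suppose that $W$ tiles no torus. Then $X$ is empty for every $n$, and by Lemma 5.5 all labels act as the identity. Each dropped column $w$ equals the column $w^\circ$ from the proof of Corollary 5.9. So $\tau_W^{-1}$ is Horn, and $\tau_W$ is definition bijective.

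Suppose instead that $W$ tiles a torus. Repeat the proof of Theorem 5.7 with $n\ge p(|x|)$ a multiple of both of its periods, using a $W$-layer that does not depend on $x$. The proof of Theorem 6.1 then shows that $h$ has no equivalent Horn definition. ∎

## 7 Efficient Learning

An algorithm could escape Theorem 6.1 by leaving Horn definitions behind, since parity is easy to compute. We now show that, under a worst-case assumption, no change of hypothesis language helps. First, the target is easy to learn over the original schema.

**Proposition 7.1.** *For every schema $\mathcal R$, there are a polynomial-time learning algorithm $\mathcal A_0$ and a constant $C_0$ such that $\mathrm{loo}(\mathcal A_0,I,E)\le C_0$ whenever $E$ is labeled by a one-literal clause.*

*Proof.* Up to renaming variables, there are finitely many one-literal clauses. Let $C_0$ be their number, and let $\mathcal A_0$ return the first one consistent with the training data. If it mislabels $e$, then the returned clause is wrong on $e$ and on no other member of $E$. Each clause can do this for at most one $e$. ∎

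The next proof follows Schapire's idea that weak learnability implies small circuits [22], in its minimax form.

**Theorem 7.2.** *Assume that UP ∩ coUP ⊄ P/poly. There are basic schemas $\mathcal R,\mathcal S$, a bijective projection $\tau:\mathcal R\to\mathcal S$, and a one-literal clause $h$ with the following property. For every efficient predictor $\mathcal A$ over $\mathcal S$ and every $\varepsilon>0$, there are instances $I$ and arbitrarily large sets $E$ of examples, labeled by $h$ on $I$, such that $|I|\le|E|^{1+\varepsilon}$ and*
$$\mathrm{loo}(\mathcal A,\tau(I),E)\ \ge\ \frac{|E|}{2}-1.$$
*Consequently, an algorithm that is schema independent under $\tau$, and that learns and tests coverage in polynomial time over $\mathcal S$, obeys the same lower bound on $I$ itself.*

*Proof.* Apply Theorem 5.7 to a language $\Lambda$ in UP ∩ coUP that is not in P/poly. Choose an integer $D\ge1$ such that $|J_x|\le \ell^{\varepsilon D}$ for all large $\ell=|x|$, and put $N=\ell^D$.

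For strings $x_1,\dots,x_N$ of length $\ell$, let $J$ be the disjoint union of the instances $J_{x_i}$. Let $E$ consist of their $N$ distinguished values. On $I=\tau^{-1}(J)$, the clause $h$ labels the $i$-th example positive exactly when $x_i\in\Lambda$. Also, $|I|=|J|\le N^{1+\varepsilon}$.

Suppose that $\mathrm{loo}(\mathcal A,J,E)<N/2-1$ for all large $\ell$ and all choices of the strings. Let $\mathcal D$ be any distribution on $\{0,1\}^\ell$, and draw the strings independently from it. For some $i$, the predictor mislabels the $i$-th example with probability less than $1/2-1/N$. By averaging, we can fix the other strings and the random bits so that this bound still holds over $x_i\sim\mathcal D$.

Hardwire these strings, their labels, the random bits, and the advice. We obtain a circuit that builds $J$ from $x_i$ and runs $\mathcal A$. It decides $\Lambda$ with error less than $1/2-1/N$ under $\mathcal D$. Its size is bounded by a polynomial in $\ell$ that does not depend on $\mathcal D$.

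By the minimax theorem, some distribution over circuits of this size has error at most $1/2-1/N$ on every input of length $\ell$. By Hoeffding's inequality, the majority of $2\ell N^2+1$ independent samples errs on a given input with probability at most $e^{-4\ell}<2^{-\ell}$. So some choice of samples is correct on all inputs. This puts $\Lambda$ in P/poly, a contradiction.

For the last statement, the outputs of a schema independent algorithm on $I$ and $\tau(I)$ cover the same examples. ∎

In $I$, the label of each example can be read by comparing two fields of its own tuple. Schema independence forces an efficient algorithm to miss it. The assumption of the theorem holds if factoring has no circuits of polynomial size [10], and for our nonuniform notion of efficiency it cannot be weakened.

**Corollary 7.3.** *UP ∩ coUP ⊆ P/poly if and only if, for every bijective Horn transformation $\tau:\mathcal R\to\mathcal S$ and every efficient predictor over $\mathcal R$, some efficient predictor over $\mathcal S$ makes the same predictions on corresponding instances.*

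*Proof.* If the inclusion holds, then by Proposition 3.2 and its proof, $\tau^{-1}$ is computable in polynomial time with polynomial advice. Apply it before running the given predictor. If the inclusion fails, then by Theorem 7.2 the algorithm of Proposition 7.1 has no efficient counterpart over $\mathcal S$. ∎

## 8 Conclusion and Future Work

Two schemas can hold the same information without making it equally accessible to a learning algorithm. We showed that this happens when one schema is obtained from the other by dropping columns, and that UP ∩ coUP is the exact complexity of restoring them. The assumption of a Horn inverse in [20] is therefore essential for translating definitions. Unless UP ∩ coUP ⊆ P/poly, efficient and accurate schema independent learning cannot be extended to all bijective projections.

Our schemas have very large arity, and their INDs are cyclic and are not all INDs with equality. It remains open whether the same lower bound holds with only INDs with equality, with a single key, or with a single dropped column. It would also be useful to find broad syntactic conditions under which a bijective projection must have a Horn inverse. By Theorem 6.2, no decidable condition can be both necessary and sufficient.
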